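# Temporal Logic Optimal Control Synthesis with Constant Slack for Large Teams of Robots That Can Wait

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal control synthesis for $N$ heterogeneous robots that can wait at no cost and are coupled only through a fixed Linear Temporal Logic (LTL) task over $k$ predicates that count robots. For every next-free task, and for a wider class containing the formulas on which STyLuS\* was evaluated, we compute a plan that costs no more than the optimal one and satisfies the task with *slack* $d+1$: at any time, each count may be off by at most $d+1$ robots. Here $d\le k$ is the rank of the predicates. The running time is near-linear in $N$ and polynomial in the size of one robot's transition system, with a large factor that depends on the task. For suitable fixed tasks we prove lower bounds that match up to constants. Achieving slack $(d-5)/4$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, efficient planning with slack $s<N$ forces a slowdown of order $N/s$, and without waiting even slack $N/600$ is intractable. Finally, for stochastic robots that can wait and fixed next-free tasks that are completed in finite time, linear programming yields local policies whose expected cost is at most that of any centralized policy conditioned on success within a horizon $H$. The slack is then $O(\sqrt{N\log(NH)})$ for fixed success probabilities.

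## I. Introduction

Optimal plans for a team of robots under a global LTL task are classically found by searching the product of the robots' transition systems with a Nondeterministic Büchi Automaton (NBA) [2]. This product is exponential in the number $N$ of robots, and reachability in products of automata is PSPACE-complete [3]. Scalability remains the main difficulty of multi-robot synthesis [4].

The STyLuS\* algorithm of Kantaros and Zavlanos [1] samples the product, with a bias that follows short paths in the NBA. It finds feasible plans for hundreds of robots when the task is a short formula over a few predicates, each of which involves many robots. It is asymptotically optimal, but the lower bounds on its sampling probabilities given in [1] decay exponentially in $N$. It is also reported in [1] that removing the self-loops, which let robots wait, increased the number of iterations more than tenfold in one experiment. This raises two questions. What can be guaranteed for all such tasks in time polynomial in $N$? And is waiting a convenience for one sampler, or the reason that large teams are tractable?

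In this work we answer both questions for predicates of the form "at least $\theta$ robots are in their designated sets", where the sets may depend on the robot. We allow each count to miss its requirement by $s$ robots and call $s$ the *slack*. The formula is fixed, while the robots, sets and thresholds are the input. Our results are as follows.

1. With free waiting, every *patient* task admits an algorithm that is near-linear in $N$, has slack $d+1$, and loses nothing in cost against the best exact plan (Theorem IV.1). Patient tasks include all next-free formulas and the three formulas used in the experiments of [1]. The rank $d$ is at most the number of predicates.
2. For some next-free tasks, slack of order $d$ is necessary unless $\mathrm P=\mathrm{NP}$ (Theorem IV.4).
3. With slack $s$, where $d<s<N$, our plans are slower than exact plans by a factor $O(N/s)$. For one fixed task this is optimal, unless NP has $n^{O(\log\log n)}$-time algorithms. Under the same assumption, slack $N/600$ is not enough if either waiting or patience is dropped (Theorem IV.6).
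4. For Markov decision processes (MDPs) with free waiting and next-free tasks completed in finite time, local policies computed in polynomial time compete with all centralized policies. The slack is $\sqrt N$ up to logarithmic factors (Theorem V.1).

The positive results rest on one observation. An exact plan may be very long, but it keeps returning to the same state of the task and the same truth values. Between two such visits, the robots can follow their old paths one after another, at the same cost. In a suitable order, the counts stay close to a line segment on which no predicate changes value. Only a bounded number of synchronous steps remain, and the robots decouple.

Several methods avoid the product. MT\* [5] projects the cycles of a reduced graph onto individual robots, and [6] allocates subtasks hierarchically. Counting temporal logics are due to Sahin, Nilsson and Ozay [7], who encode bounded horizons as integer programs. Closest to our use of slack is the work of Nilsson and Ozay [8], who round a linear relaxation for invariant counting constraints on classes of nearly identical subsystems. For stochastic teams, [9], [10] use compressed representations to synthesize policies with probabilistic guarantees, and losses of order $\sqrt N$ are known for linear programming policies in finite-horizon restless bandits [11]. We know of no earlier polynomial-time guarantee against the exact optimum that covers every fixed next-free task and arbitrary heterogeneous transition systems with waiting.

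We borrow several tools. The order of motion comes from the Steinitz lemma [12], long used in scheduling [13]. Proposition III.3 is the Graver basis argument of [14], and Proposition III.4 is a simple case of $n$-fold integer programming, for which near-linear algorithms are known [15]. The recursive encoding in Section IV-C follows the idea of the sum-check protocol [16] and of reading tensor codes from a stream [17]. Section V splits relative entropy across independent components, as in [18].

These are complexity results. The dependence on the formula is very large, collisions are not modeled, and no experiments are reported.

Section II formulates the problem and Section III describes the algorithm. Section IV proves its guarantees and the lower bounds, and Section V treats stochastic robots. The propositions are proved in the Appendix.

## II. Problem Formulation

**Definition II.1 (wTS).** Robot $i\in\{1,\dots,N\}$ is a *weighted transition system* $(\mathcal Q_i,q_i^0,\to_i,w_i)$ with at most $n$ states, an initial state, a transition relation, and nonnegative rational transition costs. It has *free waiting* if every state has a self-loop of cost zero.

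A team state is a tuple $q=(q_1,\dots,q_N)$. In one step every robot takes a transition, and the cost $w(q,q')$ is the sum of their costs.

**Definition II.2 (Counting predicates).** Each robot has a labeling $\ell_i:\mathcal Q_i\to\{0,1\}^k$, and $\theta\in\mathbb Z^k$ is a vector of thresholds. The *count* of a team state is $c(q)=\sum_i\ell_i(q_i)$. Predicate $\xi_e$ holds at $q$ if $c_e(q)\ge\theta_e$. The *symbol* $L(q)\in\Sigma=2^{\{\xi_1,\dots,\xi_k\}}$ is the set of predicates that hold. The *rank* $d\le k$ is the dimension of the span of all label vectors.

For example, the predicate displayed in [1, Sec. V] requires each of three robots to be in its own set of regions. It is a counting predicate with threshold three.

The *cell* of a symbol $\sigma$ is the box
$$\mathcal C(\sigma)=\{z\in\mathbb R^k:\ z_e\ge\theta_e\text{ if }\xi_e\in\sigma,\quad z_e\le\theta_e-1\text{ if }\xi_e\notin\sigma\}.$$
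Thus $L(q)=\sigma$ exactly when $c(q)\in\mathcal C(\sigma)$. Distances are in the maximum norm unless stated otherwise.

A *plan* is a path $\tau=q(0)\cdots q(T-1)\,[q(T)\cdots q(T+S-1)]^\omega$ from the initial team state, with $T\ge0$ and $S\ge1$. Its *duration* is $T+S$. As in [1], its cost for a given rational $\beta\in[0,1]$ is
$$J(\tau)=\beta\sum_{t<T}w(q(t),q(t+1))+(1-\beta)\sum_{T\le t<T+S}w(q(t),q(t+1)).$$
Let $\phi$ be an LTL formula over $\xi_1,\dots,\xi_k$. For $H\in\mathbb N\cup\{\infty\}$, let $J_H^*$ be the infimum of the costs of plans of duration at most $H$ whose word $L(q(0))L(q(1))\cdots$ satisfies $\phi$. We write $J^*=J^*_\infty$. This value is at most the optimum over prefix-suffix paths in the product with any NBA for $\phi$.

**Definition II.3 (Slack).** A plan satisfies $\phi$ *with slack $s$* if there is a word $\sigma_0\sigma_1\cdots\models\phi$, called a *witness*, such that $c(q(t))$ is within distance $s$ of $\mathcal C(\sigma_t)$ for every $t$. Slack zero is exact satisfaction.

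For nonempty finite words, write $u\approx v$ if, for all $x,y\in\Sigma^*$ and $z\in\Sigma^+$,
$$xuyz^\omega\models\phi\iff xvyz^\omega\models\phi,\qquad x(uy)^\omega\models\phi\iff x(vy)^\omega\models\phi .$$
This is Arnold's congruence [19]. It is computable from $\phi$ and has a finite number $M$ of classes.

**Definition II.4 (Patient tasks).** A symbol $\sigma$ is *idle* if $\sigma\sigma\approx\sigma$. The task $\phi$ is *patient* if, for some $h$, no word satisfying $\phi$ contains $h$ consecutive symbols that are not idle.

**Remark II.5 (Examples).** Next-free formulas are stutter-invariant [20], so all their symbols are idle and $h=1$. In the three experimental tasks of [1], the next operator occurs only in one conjunct of the form $\square(\xi_1\to\bigcirc(\neg\xi_1\,\mathcal U\,\xi_2))$. Repeating a symbol can affect this conjunct only if the symbol contains $\xi_1$ but not $\xi_2$. Two such symbols cannot be adjacent in a satisfying word, so these tasks are patient with $h=2$.

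**Problem 1.** Fix a patient task $\phi$. Given robots with free waiting, their labelings, $\theta$ and $\beta$, either report correctly that no plan satisfies $\phi$, or find a plan of cost at most $J^*$ that satisfies $\phi$ with slack bounded independently of $N$ and $n$.

## III. Optimal Control Synthesis with Slack

The algorithm has two further parameters: the duration $H$ of the plans that it competes with, and the number $b\ge1$ of robots that travel together. Problem 1 is the case $H=\infty$, $b=1$. The terms in the following outline are defined in the rest of this section.

> **Algorithm 1.**
> 1. List all skeletons of $\phi$.
> 2. For each skeleton, robot and signature, compute a cheapest itinerary.
> 3. For each skeleton, find a cheapest admissible choice of one itinerary per robot. If no skeleton has an admissible choice, report infeasibility.
> 4. Take the cheapest choice over all skeletons and schedule it as a plan.

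### A. Skeletons and Orders of Motion

Let $m=h(|\Sigma|M+1)$. This number depends only on $\phi$.

**Proposition III.1 (Contraction).** Let $u$ be a nonempty finite word without $h$ consecutive non-idle symbols. Then $u$ can be cut into at most $m$ segments such that:

1. every segment is a single symbol, or begins and ends with the same idle symbol;
2. the word $u'$ formed by the first symbols of the segments satisfies $u'\approx u$.

A *skeleton* is a word $a_1\cdots a_r$ with an index $p$, where $0\le p\le m$ and $p<r\le p+m$, such that $a_1\cdots a_p(a_{p+1}\cdots a_r)^\omega\models\phi$.

The next two propositions determine the order in which robots move.

**Proposition III.2 (Steinitz order [12]).** Let $v_1,\dots,v_N$ have norm at most one, span a space of dimension at most $d$, and have sum $v$. They can be ordered so that every partial sum is within distance $d$ of the segment $[0,v]$. For rational vectors the order can be found in polynomial time.

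**Proposition III.3 (Crews).** Let $v_1,\dots,v_N\in\{-1,0,1\}^\nu$ have sum $v$. The indices can be partitioned into sets of size at most $(2\nu+1)^\nu$, called *crews*, so that the sum over any union of crews lies coordinatewise between $0$ and $v$. For fixed $\nu$ this takes $O(N)$ operations.

### B. Construction of Optimal Itineraries

Fix a skeleton. An *itinerary* of robot $i$ has $r$ *phases*. Phase $j$ consists of:

- a path from a state $x_{ij}$ to a state $y_{ij}$ with at most $H$ transitions, which is empty if $a_j$ is not idle;
- a *closing transition* $y_{ij}\to_i x_{i,j+1}$.

We require $x_{i1}=q_i^0$ and $x_{i,r+1}=x_{i,p+1}$. The cost of the itinerary is $\beta$ times the cost of its first $p$ phases plus $1-\beta$ times the cost of the others. Its *signature* is the vector $(\ell_i(x_{ij}),\ell_i(y_{ij}))_{j\le r}\in\{0,1\}^{2kr}$.

A choice of one itinerary per robot is *admissible* if
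$$X_j:=\sum_i\ell_i(x_{ij})\in\mathcal C(a_j),\qquad Y_j:=\sum_i\ell_i(y_{ij})\in\mathcal C(a_j)\qquad(j=1,\dots,r).\tag{1}$$
Condition (1) says that the sum of the signatures lies in a box. Each robot therefore needs only one cheapest itinerary per signature, and Step 3 is the following problem.

**Proposition III.4 (Selection).** Fix $\nu$. Given nonempty sets $\Lambda_i\subseteq\{0,1\}^\nu$, costs $\kappa_i:\Lambda_i\to\mathbb Q$ and a box $B$, one can minimize $\sum_i\kappa_i(\lambda_i)$ subject to $\lambda_i\in\Lambda_i$ and $\sum_i\lambda_i\in B$, or detect infeasibility, in $O(N\log N)$ operations.

### C. Construction of Discrete Plans

An admissible choice is scheduled phase by phase. In phase $j$, apply Proposition III.3 to the displacements $v_i=\ell_i(y_{ij})-\ell_i(x_{ij})$. List the crews one after another, and order each crew by Proposition III.2. Cut the resulting list of robots into $\lceil N/b\rceil$ consecutive *batches* of at most $b$ robots.

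The batches follow their paths in turn while all other robots wait. When the last batch has arrived, all robots take their closing transitions in one synchronous step. Phases $1,\dots,p$ form the prefix, and phases $p+1,\dots,r$ form the suffix.

### D. Complexity Analysis

For one robot, the Bellman–Ford algorithm finds cheapest paths with at most $H$ transitions between all pairs of states in $O(n^4)$ operations. These paths can be taken simple. Once the signature and the state $x_{i,p+1}$ are fixed, a cheapest itinerary is a shortest path in a graph with $2r+1$ layers of at most $n$ nodes.

The numbers of skeletons and signatures, and the size of a crew, depend only on $\phi$. Algorithm 1 therefore uses
$$f(\phi)\,N\,(n^4+\log N)\tag{2}$$
arithmetic operations on numbers of polynomial length. It outputs the individual paths and the orders of motion. The function $f$ is computable, but our bound on it is several exponentials in the size of the NBA.

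## IV. Optimality Analysis and Lower Bounds

Section IV-A proves the guarantees of Algorithm 1. Sections IV-B and IV-C show that its slack and its slowdown cannot be improved by more than constant factors in general.

### A. Completeness and Optimality

**Theorem IV.1 (Completeness and Optimality).** Let $\phi$ be patient and let all robots have free waiting. Algorithm 1 runs in time (2), and it returns a plan if $J_H^*<\infty$. Any plan $\tau$ that it returns has the following properties.

1. $J(\tau)\le J_H^*$.
2. $\tau$ satisfies $\phi$ with slack $d+b$.
3. The duration of $\tau$ is at most $2m\,(1+\min\{H,n\}\lceil N/b\rceil)$.
4. If $b=1$, there are *checkpoints* $0=t_0<t_1<\cdots$ such that $L(q(t_0))L(q(t_1))\cdots$ satisfies $\phi$ exactly. Between successive checkpoints, either a single step elapses or at most $(2k+1)^k$ robots move.

*Proof.* We first turn an exact plan into an admissible choice of the same cost. We then examine the schedule of an arbitrary admissible choice.

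Let $\tau'$ be a plan of duration at most $H$ that satisfies $\phi$, and let $uv^\omega$ be its word. Cut $u$, if it is nonempty, and $v$ by Proposition III.1. Since $\approx$ is a congruence, the first symbols of the segments form a skeleton. Let $x_{ij}$ and $y_{ij}$ be the states of robot $i$ at the first and last time of segment $j$. With the transitions of $\tau'$, they define itineraries of total cost $J(\tau')$. Segment $j$ begins and ends with $a_j$, so (1) holds. Hence Step 3 finds a choice of cost at most $J(\tau')$. Scheduling adds only self-loops of cost zero. This proves completeness and part 1.

Now consider phase $j$ of the returned plan. The box $\mathcal C(a_j)$ contains $X_j$ and $Y_j$, so it contains every point coordinatewise between them. By Proposition III.3, the count obtained by moving any set of complete crews lies in $\mathcal C(a_j)$.

When a batch starts, the robots that have moved consist of complete crews and an initial part of one further crew. By Proposition III.2, the count is within $d$ of the segment joining the counts before and after that crew. This segment lies in $\mathcal C(a_j)$. While the batch travels, each coordinate changes by at most $b$. So the count stays within $d+b$ of $\mathcal C(a_j)$ throughout the phase.

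Let phase $j$ occupy $n_j\ge1$ time instants. If $a_j$ is not idle then $n_j=1$, so in all cases $a_j^{n_j}\approx a_j$. Therefore
$$a_1^{n_1}\cdots a_p^{n_p}\,\big(a_{p+1}^{n_{p+1}}\cdots a_r^{n_r}\big)^\omega\models\phi.\tag{3}$$
This word is a witness for part 2. Part 3 holds because $r\le2m$ and a batch takes at most $\min\{H,n\}$ steps.

For part 4, take as checkpoints the first instant of each phase and the instants at which a crew finishes. At a checkpoint of phase $j$ the symbol is exactly $a_j$, so the checkpoint word again has the form (3). Successive checkpoints are separated by one closing step or by the motion of one crew. ∎

**Remark IV.2 (Conjunctive predicates).** Suppose that $\xi_e$ requires all robots of some group to be in their sets, as in [1], and let $b=1$. In a phase whose symbol contains $\xi_e$, the whole group is in place at both ends. Only the travelling robot can then be out of place. On the other hand, a requirement $\neg\xi_e$ is vacuous under positive slack. For such requirements the content of the theorem is part 4.

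Call $\phi$ *monotone* if adding predicates to the symbols of a satisfying word preserves satisfaction. Every next-free task can be rewritten as a monotone next-free task, because a negated counting predicate is a counting predicate with complemented labels. For monotone tasks the slack can be absorbed into the thresholds.

**Corollary IV.3 (Exact plans).** Let $\phi$ be patient and monotone, and assume free waiting. Let $\hat J(\theta)$ be the cost returned with $H=\infty$ and $b=1$, or $\infty$ if no plan is returned. Put $\theta^+=\theta+(d+1)\mathbf 1$. A plan returned for $\theta^+$ satisfies $\phi$ exactly for $\theta$, and
$$\hat J(\theta)\le J^*(\theta)\le\hat J(\theta^+)\le J^*(\theta^+).$$
These two runs decide exact feasibility at the thresholds $\theta+z\mathbf 1$ for all but at most $2(d+1)$ integers $z$.

*Proof.* If $\xi_e$ belongs to a witness symbol for $\theta^+$, the corresponding count is at least $\theta_e$. So the true symbols for $\theta$ contain the witness symbols, and monotonicity gives exact satisfaction. The inequalities follow from Theorem IV.1. The runs leave $z$ undecided only if the first returns a plan and the second does not. The task is then feasible at $z-d-1$ and infeasible at $z+d+1$. Feasibility is monotone in $z$, which gives the last claim. ∎

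### B. Necessity of Slack

**Theorem IV.4 (Hardness of Small Slack).** For every integer $s\ge1$ there is a next-free task $\phi_s$ with the following property. Among instances with free waiting and rank at most $4s+5$, it is NP-hard to distinguish those in which some plan satisfies $\phi_s$ exactly from those in which no plan satisfies it with slack $s$.

*Proof.* We build a counter that can advance only through a synchronous step, even with slack $s$. Each advance forces the other robots to read a common letter.

We reduce from the following NP-complete problem [21]: given binary strings and an integer $K\ge1$ not exceeding their lengths, do they have a common subsequence of length $K$? All states below have self-loops, and all costs are zero. There are two kinds of robots.

- *Clocks.* There are $K$ clocks of each type $j\in\{1,\dots,4s\}$. A clock is a path $0\to1\to2\to3$ starting at $0$. Let $y_j$ be the number of clocks of type $j$ in states $2$ and $3$.
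- *Readers.* There are $2sK+1$ readers for each string $u$. A reader has home states $o_0,\dots,o_{|u|}$ and starts at $o_0$. For each position $t$ it has a letter state $z_t$ carrying $u_t$, and transitions $o_{t-1}\to o_t$ and $o_{t-1}\to z_t\to o_t$.

The predicates are as follows.

- For each set $I$ of $2s$ types, $\xi_I$ counts the clocks with type in $I$ that are in states $2,3$ and the other clocks that are in states $0,1$. Its threshold is $2sK$, and its count is $2sK+\sum_{j\in I}y_j-\sum_{j\notin I}y_j$.
- $\xi_{\rm load}$ says that at least $4s+1$ clocks are in state $1$.
- $\xi_{\rm home}$ counts the clocks outside state $2$ and the readers in home states, with threshold $N$.
- For $a\in\{0,1\}$, $\xi_a$ counts the clocks outside state $1$ and the readers in letter states carrying $a$, with threshold $N$.
- $\xi_{\rm end}$ says that all $4sK$ clocks are in states $2,3$.

The task is
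$$\phi_s=\square\Big(\bigwedge_I\xi_I\wedge\neg\xi_{\rm load}\wedge(\xi_{\rm home}\vee\xi_0\vee\xi_1)\Big)\wedge\Diamond\xi_{\rm end}.$$
On the coordinates $I$, every label is zero, one of the $4s$ vectors $(\mathbb 1[j\in I])_I$, or the complement of one. These vectors sum to $2s\mathbf 1$, so their span contains the complements. There are five other coordinates, so the rank is at most $4s+5$.

Suppose that a common subsequence of length $K$ exists, and repeat the following for each of its letters. One clock of each type moves to state $1$, and the readers move through home states to just before that letter. In one step, these clocks move to state $2$ and the readers enter their letter states. In the next step, these clocks move to state $3$ and the readers return home. At the end, everyone waits forever. This plan satisfies $\phi_s$.

Conversely, consider a plan with slack $s$. At each time, let $\mu$ be the lower median of the $y_j$, and let $I$ index their $2s$ smallest values. The requirement $\xi_I$ gives
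$$\sum_j|y_j-\mu|=\sum_{j\notin I}y_j-\sum_{j\in I}y_j\le s .$$
So $Y=\sum_jy_j$ is within $s$ of $4s\mu$. Initially $\mu=0$. When the witness contains $\xi_{\rm end}$, we have $Y\ge4sK-s$, and hence $\mu=K$.

In one step, $Y$ increases by the number of clocks that move from $1$ to $2$. This number is at most $5s$, because of $\neg\xi_{\rm load}$. Thus $4s\mu$ increases by at most $7s$, and $\mu$ by at most one. We can therefore choose $K$ steps in which $\mu$ increases.

In each chosen step, at least $4s-2s>s$ clocks move from $1$ to $2$. The witness symbol before the step cannot contain $\xi_0$ or $\xi_1$, so it contains $\xi_{\rm home}$. The symbol after the step cannot contain $\xi_{\rm home}$, so it contains some $\xi_a$. Hence all but at most $2s$ readers move from a home state to a letter state carrying $a$.

At most $2sK$ readers fail to do this in some chosen step. Every string therefore has a reader that never fails. The $K$ letters form a common subsequence. ∎

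### C. Necessity of Waiting

The next reduction must tolerate errors by a constant fraction of the robots at every step. It uses an encoding of assignments from which a small automaton can read any one variable in a way that withstands many errors.

**Proposition IV.5 (Robust reading).** For $D\ge1$ there are a length $P\ge4$ and sets $W(x,\alpha)\subseteq\{0,1\}^P$, for $x\in\{0,1\}^D$ and $\alpha\in\{0,1\}$, with the following properties.

1. For every $z:\{0,1\}^D\to\{0,1\}$, some word belongs to $W(x,z(x))$ for all $x$.
2. A word of $W(x,0)$ and a word of $W(x,1)$ differ in at least $P/4$ positions.
3. $W(x,\alpha)$ is the set of words spelled by the paths through a graph with $P$ layers whose nodes carry bits. The graph can be built in time $(2D)^{O(D)}$.

We also use two published results.

- It is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a tenth of the clauses [22].
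- There is a fixed alphabet $\Gamma$ over which one can construct, in time polynomial in $P$, a word $\gamma_1\cdots\gamma_P$ with the following *self-matching* property [23]. If $t_1<\dots<t_l$ and $t'_1<\dots<t'_l$ satisfy $\gamma_{t_j}=\gamma_{t'_j}$ for all $j$, then $t_j\ne t'_j$ for at most $P/25$ indices $j$.

**Theorem IV.6 (Slack, Slowdown and Waiting).** There are a fixed next-free task $\phi$ and a fixed LTL task $\phi'$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm distinguishes the two cases in any of the following problems.

1. *Free waiting, with $H$ given.* Either a plan of duration at most $H$ satisfies $\phi$, or every plan that satisfies $\phi$ with any slack $s<N$ has $s\cdot\text{duration}\ge NH/600$.
2. *No self-loops.* Either a plan satisfies $\phi$, or no plan satisfies $\phi$ with slack $N/600$.
3. *Free waiting.* Either a plan satisfies $\phi'$, or no plan satisfies $\phi'$ with slack $N/600$.

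*Proof.* Each robot will check one clause against a word that the whole team displays. We show that robots with few errors read consistent values, even if they wait at different times.

Take a formula as in [22], and index its variables by elements of $\{0,1\}^D$, with $D$ logarithmic in its size. Create one robot per clause. It has a start state in layer $0$, then layers $1,\dots,P$, and then two goal states that form a cycle. Its paths through layers $1,\dots,P$ spell the words in
$$\bigcup_{\alpha}\ \bigcap_{x}W(x,\alpha_x),\tag{4}$$
where $x$ ranges over the variables of the clause and $\alpha$ over their satisfying assignments. The graph is a union of products of three graphs from Proposition IV.5, so the reduction takes time $n^{O(\log\log n)}$ in the input length. Add self-loops everywhere, and give all transitions cost zero.

A state in layer $t\ge1$ has the *color* (its bit, $\gamma_t$, $t\bmod2$). Start states have a separate color of even parity, and goal states have no color. Let $\xi_a$ say that all robots have color $a$, and let $\xi_{\rm goal}$ say that all are in goal states. Set
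$$\phi=\Big(\bigvee_a\xi_a\Big)\ \mathcal U\ \xi_{\rm goal},\qquad H=P+3\le2P .$$
If the formula is satisfiable, all robots can spell the word from Proposition IV.5(1). This gives an exact plan of duration $H$ that uses no self-loop.

Now suppose that every assignment violates at least a tenth of the clauses, and consider a plan with slack $s<N$. Let $t^*$ be the first time at which at least $N-s$ robots are in goal states. Then $P<t^*<\text{duration}$. For each $t<t^*$ the witness contains some $\xi_{a_t}$. A robot *errs* at such a time if it does not have color $a_t$. At most $s$ robots err at each time.

Call a robot *good* if it is in a goal state at time $t^*$ and errs at most $P/25$ times. The number of other robots is at most
$$s+25st^*/P\le26st^*/P .\tag{5}$$

Consider two good robots. Each passes through all layers and spells a word. There are at most $2P/25$ times at which one of them errs. Call a layer $t\in\{1,\dots,P\}$ *matched* if the first robot occupies it at some time when neither errs, and let $\pi(t)$ be the layer of the second robot at one such time. At most $2P/25$ layers are unmatched. The map $\pi$ is nondecreasing and pairs states of equal color.

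If two successive matched layers $t<t'$ have the same image, they have the same parity, so $t+1$ is unmatched. Deleting at most $2P/25$ further layers therefore makes $\pi$ strictly increasing. By the self-matching property, $\pi(t)=t$ for all but $P/25$ of the remaining layers. So the two words differ in at most $5P/25<P/4$ positions.

For each good robot, fix an assignment $\alpha$ that accounts for its word in (4). By Proposition IV.5(2), these assignments agree on shared variables. Together they satisfy the clauses of all good robots. Hence at least $N/10$ robots are not good, and (5) yields
$$st^*\ge NP/260.\tag{6}$$
Since $H\le2P$, this proves part 1.

For part 2, delete the self-loops. Then $t^*=P+1\le2P$, and (6) gives $s\ge N/520$.

For part 3, let $\psi_0$ and $\psi_1$ be the disjunctions of the $\xi_a$ over the even and the odd colors, and set
$$\phi'=\Big(\big(\psi_0\wedge\bigcirc(\psi_1\vee\xi_{\rm goal})\big)\vee\big(\psi_1\wedge\bigcirc(\psi_0\vee\xi_{\rm goal})\big)\Big)\ \mathcal U\ \xi_{\rm goal}.$$
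The plan for a satisfiable formula also satisfies $\phi'$. In the other case, suppose that a plan satisfies $\phi'$ with slack $s=N/600$. Since $\phi'$ implies $\phi$, inequality (6) holds. A witness symbol contains at most one color, because $s<N/2$, so the parity of $a_t$ alternates. In each of the first $t^*-1$ steps, at least $N-2s$ robots therefore advance within layers $0,\dots,P$. This gives $(t^*-1)(N-2s)\le NP$, so $t^*\le2P$, contradicting (6). ∎

For an integer $s$ with $d<s<N$, Theorem IV.1 with $b=s-d$ gives $s\cdot\text{duration}=O(NH)$, with a constant depending on $\phi$. Part 1 shows that this order is the best possible in general. In particular, an efficient algorithm with constant slack must sometimes lose a factor of order $N$ in duration.

## V. Extension to Stochastic Robots

Let robot $i$ now be a finite MDP with an initial state, rational transition probabilities $P_i(q'\mid q,u)$, and rational action costs $w_i(q,u)\ge0$. Free waiting means that every state has an action of cost zero that keeps the robot in place. Given the current states and actions, the robots move independently. A *centralized* policy may choose the joint action at random as a function of the whole history.

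A finite word is *good* if all its infinite extensions satisfy $\phi$. An execution *completes $\phi$ within horizon $H$* if its first $H$ symbols form a good word. Its cost is then that of its first $H-1$ steps. Completion with slack is defined by a good witness word, as in Definition II.3.

**Theorem V.1 (Stochastic Robots).** Fix a next-free task $\phi$. There is a polynomial-time algorithm that takes MDPs with free waiting, their labelings and thresholds, an integer $H\ge2$ in binary, and a rational $\rho\in(0,1]$, and has the following property.

Suppose that some centralized policy completes $\phi$ within horizon $H$ with probability at least $\rho$, and has expected cost $\bar J$ conditional on doing so. Then the algorithm returns a policy that stops almost surely and has expected cost at most $\bar J$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ this policy completes $\phi$ with slack
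$$O\Big(\sqrt{N\log\tfrac{NH}{\rho\delta}}\Big),$$
where the constant depends only on $\phi$.

The returned policy may take longer than $H$ steps. Each robot uses only its own state, the phase number, and signals announcing its turn and the end of a phase.

*Proof.* We replace itineraries by randomized local strategies and optimize them by a linear program (LP). We then show that the centralized policy yields a feasible solution. Put
$$R=(|\Sigma|H+1)^m,\qquad K=\Big\lceil\log_2\frac{(N+1)R}{\rho}\Big\rceil,\qquad\Delta=\big\lceil4\sqrt{NK}\big\rceil+1 .$$

*The program.* Fix a good word $a_1\cdots a_r$ with $1\le r\le m$. In each of $r$ phases, a robot applies some ordinary actions and then one closing action. We use occupation measures [24]. The variables $f_{ij}(q,u)\ge0$ and $g_{ij}(q,u)\ge0$ stand for the expected numbers of ordinary and closing uses of action $u$ at $q$ in phase $j$. They satisfy
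$$\sum_u(f_{ij}+g_{ij})(q,u)=\mu_{ij}(q)+\sum_{q',u}f_{ij}(q',u)P_i(q\mid q',u),\tag{7}$$
where $\mu_{i1}$ is the point mass at $q_i^0$ and $\mu_{i,j+1}(q)=\sum_{q',u}g_{ij}(q',u)P_i(q\mid q',u)$. We require both expected counts
$$\sum_{i,q}\mu_{ij}(q)\ell_i(q)\qquad\text{and}\qquad\sum_{i,q,u}g_{ij}(q,u)\ell_i(q)$$
to be within $\Delta$ of $\mathcal C(a_j)$. We minimize $\sum_{i,j,q,u}(f_{ij}+g_{ij})(q,u)\,w_i(q,u)$ and keep the best solution over all the words.

*The policy.* At $q$ in phase $j$, robot $i$ picks an ordinary or a closing action with probabilities proportional to $f_{ij}(q,\cdot)$ and $g_{ij}(q,\cdot)$. Suppose that the phase starts with law $\mu_{ij}$. Iterating (7) shows that the expected numbers of uses are at most $f_{ij}$ and $g_{ij}$. The phase therefore ends almost surely. Summing (7) over $q$ shows that $g_{ij}$ has mass one, so the closing law equals $g_{ij}$. By induction this holds in every phase, and the expected cost is at most the LP value.

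Within a phase the robots act one after another, in the order that Proposition III.2 gives for their expected displacements. They postpone their closing actions and apply them together.

After any fixed number of robots have finished, the count is a sum of $N$ independent vectors in $\{0,1\}^k$. Its mean is within $\Delta+d$ of $\mathcal C(a_j)$. Apply Hoeffding's inequality to these at most $km(N+1)$ coordinates, and allow one more unit for the moving robot. With probability at least $1-\delta$, the slack is at most
$$\Delta+d+1+\sqrt{\tfrac N2\ln\tfrac{2km(N+1)}{\delta}} .$$
The witness is a stuttering of $a_1\cdots a_r$, which is good.

*Fixing the phases.* It remains to find a feasible solution of value at most $\bar J$. Cut the word of each successful centralized execution by Proposition III.1. The contracted word is good. Indeed, $\approx$ preserves satisfaction for ultimately periodic extensions, and the violating extensions form an $\omega$-regular set, which is empty if it has no ultimately periodic member.

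The contracted word and the ends of the segments divide the success event into at most $R$ classes. Discard each class that has less than a $1/((N+1)R)$ share of this event. At least an $N/(N+1)$ share remains. Hence some class $E$ has
$$\ln\frac1{\mathbb P(E)}\le K,\qquad\mathbb E[\text{cost}\mid E]\le(1+1/N)\bar J .$$
Let $\mathbb Q=\mathbb P(\cdot\mid E)$. Under $\mathbb Q$ the segments are deterministic, and the counts at both ends of segment $j$ lie in $\mathcal C(a_j)$.

*Decoupling.* Let $\mathbb Q_i$ be the law under $\mathbb Q$ of the states and actions of robot $i$. Let $\mathbb P_i$ be their law when this robot, acting alone with its true transition probabilities, draws each action from the $\mathbb Q_i$-conditional law given its own history. After histories of $\mathbb Q_i$-probability zero, it waits. Write $K_i=\mathrm{KL}(\mathbb Q_i\|\mathbb P_i)$. Then
$$\sum_iK_i\le\mathrm{KL}(\mathbb Q\|\mathbb P)\le K.\tag{8}$$
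To see the first inequality, expand $\mathrm{KL}(\mathbb Q\|\mathbb P)$ by the chain rule and drop the nonnegative terms for the actions. In each transition term the reference law is a product, so the term is at least the sum of the divergences of the marginals. By convexity, conditioning the $i$-th marginal only on robot $i$'s history and action cannot increase its expected divergence. The resulting terms for robot $i$ sum to $K_i$.

*Controlling the cost.* Let $Z_t$ be the likelihood ratio of $\mathbb Q_i$ to $\mathbb P_i$ on histories ending with the state at time $t$. It is a $\mathbb P_i$-martingale with $Z_0=1$. Robot $i$ draws $U$ uniformly from $[0,1+1/N]$. It acts as in $\mathbb P_i$ until the first $t$ with $Z_t<U$, and waits from then on.

The probability that it follows a history $\eta$ up to time $t$ and is still active equals
$$\frac N{N+1}\,\mathbb P_i(\eta)\min_{t'\le t}Z_{t'}\ \le\ \frac N{N+1}\,\mathbb Q_i(\eta).\tag{9}$$
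Active robots choose actions as under $\mathbb Q_i$. So the total expected cost is at most $\frac N{N+1}\mathbb E[\text{cost}\mid E]\le\bar J$.

The process $(1-\sqrt{Z_t})_+$ is a submartingale. Use $1-z\le2(1-\sqrt z)$, then Doob's $L^2$ inequality, and then the bound of the squared Hellinger distance by relative entropy. Under $\mathbb P_i$ this gives
$$\mathbb E\big[1-\min_tZ_t\big]\le2\,\mathbb E\max_t\big(1-\sqrt{Z_t}\big)_+\le4\Big(\mathbb E\big(1-\sqrt{Z_{H-1}}\big)^2\Big)^{1/2}\le4\sqrt{K_i}.$$
By (9), the law of the robot's trajectory and $\mathbb Q_i$ thus share mass at least $1-4\sqrt{K_i}-1/N$. By (8) and the Cauchy–Schwarz inequality, every expected count differs from its value under $\mathbb Q$ by at most $4\sqrt{NK}+1\le\Delta$.

Regard the action at the end of each segment as closing, and close the last phase by waiting. The occupation measures of these strategies are then feasible for the LP and have value at most $\bar J$. ∎

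**Remark V.2 (Order of the slack).** The factor $\sqrt N$ cannot be removed from this statement. Let each robot be able to toss one fair coin, and require that eventually at least half of the robots show heads. This succeeds with probability at least $1/2$, but success with probability $0.99$ needs slack $\Omega(\sqrt N)$.

## VI. Conclusion

For every fixed patient task over counting predicates, teams with free waiting can be planned in time near-linear in their size, at no more than the optimal cost, if each count may be off by $d+1$ robots. Under standard complexity assumptions, the orders of the slack and of the slowdown are the best possible in general, and without waiting even a small linear slack does not make planning tractable. The sensitivity to self-loops observed for STyLuS\* thus has a counterpart in the worst-case complexity of the problem. A practical dependence on the formula, collision avoidance, and recurrent tasks for stochastic robots remain open.

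## Appendix: Proofs of Propositions

### A. Proof of Proposition III.1

Cut $u$ from left to right, and suppose that a segment starts at $t$. If $u_t$ is not idle, end the segment at $t$. Otherwise, end it at the last $t'\ge t$ such that $u_{t'}=u_t$ and $u_1\cdots u_{t'}\approx u_1\cdots u_t$. By induction, the first symbols of the segments chosen so far form a word equivalent to the part of $u$ that they cover.

By the choice of $t'$, segments starting with idle symbols have distinct pairs ($u_t$, class of $u_1\cdots u_t$). So there are at most $|\Sigma|M$ of them. At most $h-1$ other segments occur in a row, and the total is at most $m$. ∎

### B. Proof of Proposition III.2

We recall the argument of [12]. Sums of at most $d$ vectors have norm at most $d$, so assume $N>d$. We construct sets $A_N\supset\dots\supset A_d$ with $|A_j|=j$, each with weights $\mu\in[0,1]^{A_j}$ such that
$$\sum_{i\in A_j}\mu_i=j-d,\qquad\sum_{i\in A_j}\mu_iv_i=\frac{j-d}N\,v .$$
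For $j=N$, take constant weights. For $j>d$, consider the polytope of weights on $A_j$ that satisfy these equations with $j-1-d$ in place of $j-d$. It is nonempty by scaling. A vertex has at most $d+1$ fractional coordinates and satisfies $\sum_i(1-\mu_i)=d+1$, so it has a zero coordinate. Put that index in position $j$, and remove it to obtain $A_{j-1}$.

The sum over $A_j$ differs from $\frac{j-d}Nv$ by $\sum_i(1-\mu_i)v_i$, which has norm at most $d$. The vertices can be found by linear programming. ∎

### C. Proof of Proposition III.3

For each coordinate $e$, add as many copies of the $e$-th unit vector, all with the same sign, as are needed to cancel that coordinate of $v$. The enlarged family sums to zero.

By Proposition III.2, any zero-sum subfamily has an order with partial sums in $\{-\nu,\dots,\nu\}^\nu$. If it has more than $(2\nu+1)^\nu$ members, two nonempty partial sums coincide, and it splits into two smaller zero-sum families. Repeating this partitions the enlarged family into zero-sum parts of the required size.

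Delete the added vectors. The sum over a union of parts is now the negative of a sum of added vectors, so it lies coordinatewise between $0$ and $v$. To find the parts, sort the vectors into $3^\nu$ buckets by value. Each part is then extracted by trying a bounded number of multiplicity patterns. ∎

### D. Proof of Proposition III.4

For a choice $\lambda$, let $F(\lambda)$ be the pair consisting of the $\ell_1$-distance from $\sum_i\lambda_i$ to $B$ and the cost. We minimize $F$ lexicographically. Put $g=(2\nu+1)^\nu$.

Given two choices $\lambda,\lambda'$, take a crew for the vectors $\lambda_i'-\lambda_i$. Exchange the entries of $\lambda$ and $\lambda'$ on this crew, obtaining $\tilde\lambda$ and $\tilde\lambda'$. The total cost is unchanged. In each coordinate, the two new sums lie between the old ones and have the same total. The distance to an interval is convex, so
$$F(\tilde\lambda)+F(\tilde\lambda')\le F(\lambda)+F(\lambda').\tag{10}$$

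Start from any choice, and release the robots one at a time while the others keep their starting values. Let $\lambda$ be optimal before robot $j$ is released, and let $\lambda'$ be optimal afterwards. Apply (10) to the crew containing $j$. The choice $\tilde\lambda'$ was available before the release, so $F(\tilde\lambda')\ge F(\lambda)$. Hence $F(\tilde\lambda)\le F(\lambda')$. Optimality can therefore be restored by changing at most $g$ released robots.

For each pair (old value, new value), keep the eligible released robots in a search tree ordered by the increase in cost. Only the first $g$ robots of each tree need to be considered. Indeed, if a change of at most $g$ robots uses a later one, then one of the first $g$ is unused and can replace it. Each release thus needs a bounded search and a bounded number of tree updates, for a total of $O(N\log N)$ operations. ∎

### E. Proof of Proposition IV.5

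Let $\mathbb F$ be a field whose size $\zeta$ is a power of two with $2D\le\zeta<4D$, and fix an order on $\mathbb F$. We define $W(x,\alpha)$ for all $\alpha\in\mathbb F$ and all binary strings $x$ of length $j\le D$.

For the empty string, $W(x,\alpha)$ contains only the Hadamard codeword of $\alpha$. These codewords have length $\zeta$, and any two differ in half of their positions. For $x=x_1x'$, set
$$W(x_1x',\alpha)=\bigcup_{\substack{g:\mathbb F\to\mathbb F\ \text{affine}\\ g(x_1)=\alpha}}\ \prod_{t\in\mathbb F}W(x',g(t)),$$
where the product is concatenation. For $j=D$ the words have length $P=\zeta^{D+1}\ge4$.

We prove part 1 for all $\mathbb F$-valued $z$, by induction on $j$. Put $z_t(x')=(1-t)z(0x')+t\,z(1x')$, and concatenate the words for the functions $z_t$. The result belongs to $W(x_1x',z(x_1x'))$, as the choice $g(t)=z_t(x')$ shows.

For part 2, different values of $\alpha$ force different affine maps, which agree at no more than one point. By induction, the fraction of differing positions is at least $\frac12(1-1/\zeta)^D\ge\frac14$.

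For part 3, write a position as $(t_1,\dots,t_{D+1})\in\mathbb F^{D+1}$, in lexicographic order. A node of this layer is a tuple of affine maps $g_1,\dots,g_D$ with $g_1(x_1)=\alpha$ and $g_{j+1}(x_{j+1})=g_j(t_j)$. It carries bit $t_{D+1}$ of the codeword of $g_D(t_D)$. Nodes of successive layers are joined if they agree on every $g_j$ for which $t_1,\dots,t_{j-1}$ are unchanged. The paths through this graph spell exactly $W(x,\alpha)$, and each layer has at most $\zeta^{2D}$ nodes. ∎
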